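# STRONGLY CONVEX OPTIMIZATION OVER THE COMMON FIXED POINTS OF ERGODICALLY SAMPLED QUASI-NONEXPANSIVE AND DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend a strong convergence theorem of Sow from two mappings to a measurable, possibly uncountable, family of demicontractive and quasi-nonexpansive mappings in a separable Hilbert space. The mappings satisfy the usual demiclosedness assumption and are sampled along a stationary ergodic process. The objective is smooth and strongly convex. No mixing condition or error bound is assumed. With exact gradients, the iterates converge in mean square under the control conditions of the deterministic theorem. Gradients may also be sampled, subject to an empirical curvature condition when the samples are dependent. Among nonincreasing, vanishing, nonsummable step sizes, almost sure norm convergence is guaranteed exactly when $\alpha_n=O(1/n)$ for ergodic samples with integrable gradient bounds. For independent samples the exact condition is $\alpha_n=O(n^{-1/p})$ if these bounds are in $L^p$, $1\le p<\infty$, and $\alpha_n=o(1/\log n)$ if they are bounded.

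**Keywords:** Hybrid steepest descent, Demicontractive mapping, Random constraints, Ergodic process, Strong convergence.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto $K$. Given $\lambda\in[0,1)$, a mapping $T:K\to K$ with $Fix(T)\ne\emptyset$ is *$\lambda$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2,\qquad x\in K,\ p\in Fix(T).$$
The case $\lambda=0$ defines the *quasi-nonexpansive* mappings. Mappings of either kind may be discontinuous. We say that $I-T$ is *demiclosed at the origin* if $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$ imply $Tw=w$.

Yamada's hybrid steepest descent method [21] minimizes a strongly convex function over the fixed points of a nonexpansive mapping. Yamada and Ogura [22] carried it over to quasi-nonexpansive mappings, and Maingé [16] to demicontractive ones. Sow [18] studied the following version.

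**Algorithm 1.1.** *For $x_0\in K$, $\eta>0$ and $\alpha_n,\theta_n,\beta_n\in(0,1)$, put*
$$z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\quad y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\quad x_{n+1}=P_K(y_n-\eta\alpha_n\nabla g(y_n)).$$

Here $T_1$ is $\lambda$-demicontractive, $T_2$ is quasi-nonexpansive, they have a common fixed point, and both $I-T_i$ are demiclosed at the origin. The gradient $\nabla g$ is $k$-strongly monotone and $L$-Lipschitz, and $\eta<2k/L^2$. Theorem 3.1 of [18] gives strong convergence to the minimizer of $g$ on $Fix(T_1)\cap Fix(T_2)$ when

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\theta_n\in(\lambda,1)$, $\liminf(1-\theta_n)(\theta_n-\lambda)>0$ and $\liminf\beta_n(1-\beta_n)>0$.

Every step of this method uses all the constraints. That is impossible when there are infinitely many of them, or when they arrive as a stream of observations. We therefore take a probability space $(\Xi,\mathcal A,\mu)$, mappings $T_{1,\xi},T_{2,\xi}$ and functions $g_\xi$, and consider the problem
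$$\text{minimize } g(x)=\int g_\xi(x)\,d\mu(\xi)\quad\text{over}\quad\Gamma=\{x\in K:\ T_{1,\xi}x=T_{2,\xi}x=x\ \text{ for }\mu\text{-a.e. }\xi\}.\tag{1.1}$$
Only one sample $\xi_n$ is available at step $n$.

The closest results concern random projections onto convex sets $C_\xi$. Nedić [17] and Bianchi [4] use independent samples, and Wang and Bertsekas [20] also treat cyclic and Markov sampling. These analyses use square summable steps for almost sure convergence, together with a linear regularity condition such as
$$\operatorname{dist}(x,\Gamma)^2\le C\int\operatorname{dist}(x,C_\xi)^2\,d\mu(\xi).\tag{1.2}$$
For fixed point constraints, Iiduka [13] samples from a finite family of nonexpansive mappings. Alaviani and Elia [2] consider random nonexpansive operators with realizations that recur infinitely often. Hermer, Luke and Sturm [12] study the feasibility problem with independent samples. These assumptions exclude even very simple situations.

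**Example 1.1.** Let $T_{1,\xi}$ be the projection onto $C_\xi=\{(u,v)\in\mathbb R^2:u\cos\xi+v\sin\xi\le1\}$, and let $T_{2,\xi}=I$. Let $\xi_n=\xi_0+n\pmod{2\pi}$, with $\xi_0$ uniform. Then $\Gamma$ is the unit disc. The process is ergodic but not mixing, and no half-plane appears twice. A point at a small distance $t$ from $\Gamma$ violates a proportion $O(\sqrt t)$ of the constraints. Hence the integral in (1.2) is $O(t^{5/2})$, and (1.2) fails.

We prove norm convergence for Problem (1.1) under arbitrary stationary ergodic sampling, with no condition of type (1.2). Sow's theorem is the case in which $\Xi$ is a single point. Under the hypotheses of Theorem 3.1, the iterates converge almost surely whenever the step sizes satisfy a scalar weighted law of large numbers. Theorem 3.2 then determines exactly which nonincreasing step sizes are admissible. To our knowledge, these results are new even for projections in $\mathbb R^d$.

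For unconstrained stochastic approximation, the connection with weighted averages is known [8, 19], and Györfi [10] treated linear problems with ergodic samples. The scalar thresholds behind Theorem 3.2 are also classical in nature [1, 7, 9]. The difficulty in (1.1) is that the fixed point steps are not of order $\alpha_n$, the sampled mappings may be correlated with the iterates, and demiclosedness is not uniform in $\xi$. We use weak compactness to reduce the constraints, at any given accuracy, to finitely many events of positive probability. We then cover the time axis with windows in which all these events occur. The covering is modelled on the proof of the ergodic theorem by Katznelson and Weiss [14].

## 2. Preliminaries

The first three lemmas are standard.

**Lemma 2.1.** *If $T:K\to K$ is $\lambda$-demicontractive, then $Fix(T)$ is closed and convex. For $x\in K$, $p\in Fix(T)$ and $\theta\in(0,1)$,*
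$$\|\theta x+(1-\theta)Tx-p\|^2\le\|x-p\|^2-(1-\theta)(\theta-\lambda)\|x-Tx\|^2.$$

*Proof.* A point $p\in K$ is fixed if and only if $2\langle x-Tx,x-p\rangle\ge(1-\lambda)\|x-Tx\|^2$ for all $x\in K$. Both assertions follow. □

**Lemma 2.2** ([15, §4.2]). *Let $\{\xi_n\}$ be stationary and ergodic with marginal law $\mu$, and let $f$ be Bochner integrable with values in a Banach space. Then $M^{-1}\sum_{j<M}f(\xi_j)\to\int f\,d\mu$ in norm, almost surely.*

**Lemma 2.3** ([6, Theorem III.23]). *If $X$ is a complete separable metric space, then the projection onto $\Xi$ of a set in $\mathcal A\otimes\mathcal B(X)$ belongs to the $\mu$-completion of $\mathcal A$.*

Let $\{\alpha_n\}\subset(0,1)$ satisfy (i). The *weighted averages* of a real sequence $f=\{f_n\}$ are defined by
$$W_0(f)=0,\qquad W_{n+1}(f)=(1-\alpha_n)W_n(f)+\alpha_nf_n.\tag{2.1}$$
They are linear and order preserving in $f$, and $f_n\to a$ implies $W_n(f)\to a$. We prove the three laws of large numbers that we need.

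**Lemma 2.4.**

*(a) Let $\{\alpha_n\}$ be nonincreasing with $\sup n\alpha_n<\infty$. If $n^{-1}\sum_{j<n}f_j\to a$, then $W_n(f)\to a$.*

*(b) Let $\alpha_n\log n\to0$, let $\{\mathcal F_n\}$ be a filtration and let $M\ge1$. If $|f_n|\le1$, $f_n$ is $\mathcal F_{n+M}$-measurable and $\mathbb E[f_n|\mathcal F_n]=0$, then $W_n(f)\to0$ almost surely.*

*(c) Let $1\le p<\infty$ and $\alpha_n=O(n^{-1/p})$. If the $f_n$ are independent and identically distributed with $\mathbb E|f_0|^p<\infty$, then $W_n(f)\to\mathbb Ef_0$ almost surely.*

*Proof.* (a) We may assume $a=0$. Put $F_n=\sum_{j<n}f_j$ and $u_n=W_n(f)-\alpha_nF_n$. Then
$$u_{n+1}=(1-\alpha_n)u_n-\alpha_n^2F_n+(\alpha_n-\alpha_{n+1})F_{n+1}.$$
Let $C=\sup n\alpha_n$ and $\varepsilon>0$, and set $h_n=|u_n|+\varepsilon n\alpha_n$. For large $n$ we have $|F_n|\le\varepsilon n$, and therefore
$$|W_n(f)|\le h_n,\qquad h_{n+1}\le(1-\alpha_n)h_n+\varepsilon(2C+1)\alpha_n.$$
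Thus $\limsup|W_n(f)|\le\varepsilon(2C+1)$, which proves (a).

For the other parts, divide the indices into consecutive blocks $I_0,I_1,\dots$ with $1\le\sum_{I_b}\alpha_n\le2$. Note that $\min I_b\ge b$. Put
$$\Delta_b(f)=\max_{N\in I_b}\Big|\sum_{n\in I_b,\ n\le N}\alpha_nf_n\Big|.$$
For $m=\min I_b$ and $N\in I_b$, summation by parts gives
$$|W_{N+1}(f)|\le|W_m(f)|\prod_{j=m}^N(1-\alpha_j)+2\Delta_b(f).$$
The product over a full block is at most $1/e$. Hence $\Delta_b(f)\to0$ implies $W_n(f)\to0$.

(b) Along each residue class modulo $M$, the $f_n$ are martingale differences. The maximal form of the Azuma–Hoeffding inequality [3] gives
$$\mathbb P(\Delta_b(f)>Mt)\le2M\exp\Big(-t^2\Big/\Big(2\sum_{I_b}\alpha_n^2\Big)\Big),\qquad t>0.$$
Since $\sum_{I_b}\alpha_n^2\le2\sup_{n\ge b}\alpha_n=o(1/\log b)$, the Borel–Cantelli lemma applies.

(c) Let $f_n'=f_n1_{\{|f_n|^p\le n\}}$ and $e_n=f_n'-\mathbb Ef_n'$. Almost surely $f_n'=f_n$ eventually, and $\mathbb Ef_n'\to\mathbb Ef_0$. So it suffices to prove $\Delta_b(e)\to0$. For $q>p$,
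$$\sum_{n\ge1}\alpha_n^q\,\mathbb E|e_n|^q\le C\,\mathbb E\Big[|f_0|^q\sum_{n\ge\max\{1,|f_0|^p\}}n^{-q/p}\Big]\le C'\,\mathbb E|f_0|^p.$$
If $p<2$, take $q=2$. Doob's inequality then gives $\sum_b\mathbb E\Delta_b(e)^2<\infty$. If $p\ge2$, take $q=4p$. The inequalities of Doob and Rosenthal [11, Chapter 2] give
$$\mathbb E\Delta_b(e)^q\le C\sum_{I_b}\alpha_n^q\,\mathbb E|e_n|^q+C\Big(\sum_{I_b}\alpha_n^2\,\mathbb Ee_n^2\Big)^{q/2},$$
and the last term is $O(b^{-2})$. In both cases $\sum_b\Delta_b(e)^q<\infty$ almost surely. □

## 3. Main Results

From now on $H$ is separable, $x_0\in K$ is fixed, and $\{\xi_n\}_{n\ge0}$ is a stationary ergodic process in $\Xi$ with marginal law $\mu$. The data $T_{i,\xi}x$, $g_\xi(x)$ and $\nabla g_\xi(x)$ are jointly measurable in $(\xi,x)$. We make two standing assumptions.

**(A1)** For every $\xi$, the mapping $T_{1,\xi}:K\to K$ is $\lambda$-demicontractive, $T_{2,\xi}:K\to K$ is quasi-nonexpansive, and both $I-T_{i,\xi}$ are demiclosed at the origin. The set $\Gamma$ in (1.1) is nonempty.

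**(A2)** The functions $g_\xi$ are differentiable on $K$, $g_\xi(x_0)$ is integrable, and there is $\Phi\in L^1(\mu)$ with
$$\|\nabla g_\xi(x_0)\|\le\Phi(\xi),\qquad\|\nabla g_\xi(x)-\nabla g_\xi(y)\|\le\Phi(\xi)\|x-y\|,\qquad x,y\in K.$$
For some $k>0$, the mean gradient $A=\int\nabla g_\xi\,d\mu$ satisfies $\langle Ax-Ay,x-y\rangle\ge k\|x-y\|^2$ on $K$.

The individual functions $g_\xi$ need not be convex. We call the objective *deterministic* if $g_\xi=g$ for all $\xi$, and in that case we take $\Phi$ constant. For dependent samples we also need the following empirical curvature condition.

**(A3)** There is $\kappa>0$ such that, for every $\rho>0$, the following event has probability tending to $1$ as $M\to\infty$:
$$\frac1M\sum_{j<M}\langle\nabla g_{\xi_j}(x)-\nabla g_{\xi_j}(y),x-y\rangle\ge\kappa\|x-y\|^2\quad\text{for all }x,y\in K\text{ with }\|x-y\|\ge\rho.$$

**Remark 3.1.** Condition (A3) is automatic for a deterministic objective. By Lemma 2.2, it also holds if $\langle\nabla g_\xi(x)-\nabla g_\xi(y),x-y\rangle\ge k(\xi)\|x-y\|^2$, where $k(\cdot)$ is integrable with positive mean and may change sign. It holds whenever $K$ is compact, by Lemma 2.2 in the space $C(K;H)$. Example 3.1 shows that it cannot be omitted in general.

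**Lemma 3.1.** *Problem (1.1) has a unique solution $x^*$, and $\langle Ax^*,p-x^*\rangle\ge0$ for all $p\in\Gamma$.*

*Proof.* The set $\Gamma$ is closed and convex by Lemma 2.1, because a countable union of null sets is null. By Fubini's theorem, $g(y)-g(x)=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt$ for $x,y\in K$. So $g$ is continuous and strongly convex, and it has a unique minimizer on $\Gamma$. The stated inequality is the first order optimality condition. □

The next lemma takes the place of the regularity condition (1.2).

**Lemma 3.2.** *Let $Q\subset K$ be bounded, closed, convex and disjoint from $\Gamma$. There are $\delta>0$ and finitely many sets $E_l\in\mathcal A$ of positive measure with the following property. For each $x\in Q$ there are $l$ and $i\in\{1,2\}$ such that*
$$\|w-T_{i,\xi}w\|\ge\delta\qquad\text{whenever }\xi\in E_l,\ w\in K,\ \|w-x\|\le\delta.$$

*Proof.* Take an orthonormal basis $\{e_j\}_{j\ge1}$ and put $|x|_*=(\sum_j2^{-j}\langle x,e_j\rangle^2)^{1/2}$. Then $|x|_*\le\|x\|$, and $|\cdot|_*$ metrizes the weak topology on bounded sets. Let $Q'=\{w\in K:\operatorname{dist}(w,Q)\le1\}$.

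Fix $z\in Q$. Since $z\notin\Gamma$, there is $i$ such that $\{\xi:T_{i,\xi}z\ne z\}$ has positive measure. Every $\xi$ in this set belongs, for some integer $m\ge1$, to
$$E(m)=\{\xi:\ \|w-T_{i,\xi}w\|\ge1/m\ \text{ for all }w\in Q'\text{ with }|w-z|_*\le2/m\}.$$
Otherwise we would obtain $w_m\rightharpoonup z$ with $w_m-T_{i,\xi}w_m\to0$, contrary to demiclosedness.

By Lemma 2.3, applied to the complement, each $E(m)$ lies in the completion of $\mathcal A$. Hence some $E(m_z)$ contains a set $E_z\in\mathcal A$ of positive measure. Since $Q$ is weakly compact, finitely many of the sets $\{x\in Q:|x-z|_*<1/m_z\}$ cover it. Take the corresponding sets $E_z$, and let $\delta$ be the least of the corresponding numbers $1/m_z$. □

**Algorithm 3.1. Step 0.** *Choose any $\eta>0$ and nonrandom sequences $\{\alpha_n\},\{\theta_n\},\{\beta_n\}\subset(0,1)$.*

**Step 1.** *For $n=0,1,\dots$, observe $\xi_n$ and compute*
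$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_{1,\xi_n}x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_{2,\xi_n}z_n,\\ x_{n+1}=P_K\big(y_n-\eta\alpha_n\nabla g_{\xi_n}(y_n)\big).\end{cases}\tag{3.1}$$

For $1\le p\le\infty$, we consider the following scalar property of the process and the step sizes.

**(L$_p$)** For every $M\ge1$ and every real sequence $f_n=f(\xi_n,\dots,\xi_{n+M-1})$ with $f$ measurable and $f_0\in L^p$, we have $W_n(f)\to\mathbb Ef_0$ almost surely.

**Theorem 3.1.** *Assume (A1) and (A2), and suppose that (A3) holds or the $\xi_n$ are independent. Let (i) and (ii) hold, together with*

(iii) *the objective is deterministic, or $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then the iterates of Algorithm 3.1 have the following properties.*

*(a) If $\{\|x_n\|\}$ is bounded in probability, then $\|x_n-x^*\|\to0$ in probability. This applies if $K$ is bounded, if the samples are independent and $\Phi\in L^2$, or if the objective is deterministic. In the last case $\mathbb E\|x_n-x^*\|^q\to0$ for all $0<q<\infty$.*

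*(b) If (A3) and (L$_p$) hold and $\Phi\in L^p$, then $\|x_n-x^*\|\to0$ almost surely.*

*(c) If (L$_p$) fails, then almost sure convergence to $x^*$ fails for some problem on $\mathbb R$ that is driven by a block process $(\xi_n,\dots,\xi_{n+M-1})$ and satisfies (A1)–(A3) with $\Phi\in L^p$.*

*Proof.* Rescaling the objective, we assume $\eta=1$. Multiplying $\Phi$ by $1+\|x_0-x^*\|$, we also assume
$$\|\nabla g_\xi(x)\|\le\Phi(\xi)(1+\|x-x^*\|),\qquad x\in K.$$
When we use independence instead of (A3), we put $\kappa=k/2$. We work on the almost sure event that $x^*$ is fixed by every $T_{i,\xi_n}$. Write
$$A_n=\nabla g_{\xi_n},\quad\Phi_n=\Phi(\xi_n),\quad r_n=\|x_n-x^*\|,\quad d_n=\|x_n-T_{1,\xi_n}x_n\|+\|z_n-T_{2,\xi_n}z_n\|.$$
Both $\|z_n-x_n\|$ and $\|y_n-x_n\|$ are at most $d_n$. By (ii) and Lemma 2.1, there is a constant $c>0$ with $\|y_n-x^*\|^2\le r_n^2-cd_n^2$. Consequently
$$r_{n+1}^2\le r_n^2-cd_n^2-2\alpha_n\langle A_ny_n,y_n-x^*\rangle+\alpha_n^2\|A_ny_n\|^2.\tag{3.2}$$

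Fix $\rho>0$, and set $R_n=\max\{r_n,\rho\}$ and $\Lambda=1+1/\rho$. Since $r_{n+1}\le r_n+\alpha_n\|A_ny_n\|$, we have
$$\|A_ny_n\|\le\Lambda\Phi_nR_n,\qquad R_{n+1}\le R_n\exp(\Lambda\alpha_n\Phi_n).\tag{3.3}$$
The set
$$Q=\Big\{x\in K:\ \langle Ax^*,x-x^*\rangle+\frac\kappa8\big(\rho^2+\|x-x^*\|^2\big)\le0\Big\}$$
is bounded, closed and convex. It is disjoint from $\Gamma$ by Lemma 3.1. Let $\delta$ and the sets $E_l$ be given by Lemma 3.2; none are needed if $Q$ is empty.

For an integer $M\ge1$ and a number $B>0$, put
$$J_n=\{n,\dots,n+M-1\},\qquad s_n=\sum_{j\in J_n}\alpha_j,\qquad\bar A_n=\frac1M\sum_{j\in J_n}A_j.$$
Call the index $n$ *good* if the following hold:

- (G1) $\Phi_j\le B$ for all $j\in J_n$;
- (G2) each $E_l$ contains some $\xi_j$ with $j\in J_n$;
- (G3) $\|\bar A_nx^*-Ax^*\|\le\kappa\rho/4$;
- (G4) either $r_n<\rho$, or $\langle\bar A_nx_n-\bar A_nx^*,x_n-x^*\rangle\ge\kappa r_n^2$.

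**Step 1. Contraction over a good window.** We claim that there are a nonrandom $n_0$ and a nonrandom summable sequence $v_n\ge0$ such that
$$r_{n+M}\le r_n\exp(-\kappa s_n/4+v_n)\qquad\text{if }n\ge n_0\text{ is good and }r_n\ge\rho.\tag{3.4}$$
Take $v_n=0$ for a deterministic objective, and $v_n=\Lambda B\sum_{j\in J_n}|\alpha_j-s_n/M|$ otherwise. This sequence is summable by (iii). In this step $C$ denotes nonrandom constants independent of $n$, and all lower thresholds on $n$ are nonrandom.

Let $n$ be good with $r_n\ge\rho$, and put $D=(\sum_{j\in J_n}d_j^2)^{1/2}$. Since $s_n\to0$, (G1) and (3.3) give $R_j\le2r_n$ and $\|A_jy_j\|\le Cr_n$ for $j\in J_n$, once $n$ is large. Also $\|x_{j+1}-y_j\|\le\alpha_j\|A_jy_j\|$. Hence all the points $x_j,z_j,y_j$ with $j\in J_n$ lie within distance
$$\Delta=\sqrt M\,D+Cs_nr_n$$
of $x_n$. Since $A_j$ is $B$-Lipschitz, it follows that
$$|\langle A_jy_j,y_j-x^*\rangle-\langle A_jx_n,x_n-x^*\rangle|\le Cr_n\Delta.$$
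Sum (3.2) over $J_n$ and apply Young's inequality to the term containing $s_nr_nD$. This gives
$$r_{n+M}^2\le r_n^2-\frac c2D^2-2\sum_{j\in J_n}\alpha_j\langle A_jx_n,x_n-x^*\rangle+Cs_n^2r_n^2.\tag{3.5}$$
Each inner product in (3.5) has absolute value at most $\Lambda Br_n^2$.

*Case 1: $x_n\notin Q$.* Then $\langle Ax^*,x_n-x^*\rangle\ge-\kappa r_n^2/4$. Together with (G3) and (G4), this yields $\langle\bar A_nx_n,x_n-x^*\rangle\ge\kappa r_n^2/2$. By the choice of $v_n$,
$$\sum_{j\in J_n}\alpha_j\langle A_jx_n,x_n-x^*\rangle\ge s_n\langle\bar A_nx_n,x_n-x^*\rangle-v_nr_n^2\ge(\kappa s_n/2-v_n)r_n^2.$$
For large $n$, (3.5) now gives
$$r_{n+M}^2\le(1-\kappa s_n/2+2v_n)r_n^2.\tag{3.6}$$

*Case 2: $x_n\in Q$.* Then $r_n\le C$. Choose $l$ and $i$ for the point $x_n$ by Lemma 3.2, and choose $j\in J_n$ with $\xi_j\in E_l$ by (G2). If $\Delta\le\delta$, apply the lemma with $w=x_j$ when $i=1$, and with $w=z_j$ when $i=2$. We get $D\ge d_j\ge\delta$. If $\Delta>\delta$, then $D\ge\delta/(2\sqrt M)$ for large $n$. In either event, (3.5) gives
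$$r_{n+M}^2\le r_n^2-\frac{c\delta^2}{8M}+Cs_n.$$
Since $r_n\le C$ and $s_n\to0$, this also implies (3.6) for large $n$.

The inequality $1+t\le e^t$ turns (3.6) into (3.4).

**Step 2. Covering the time axis.** Let $G_n$ be any events on which $n$ is good. Define
$$\Psi_n=\Lambda\Phi_n+\frac\kappa4,\qquad Z_n=\Psi_n1_{G_n^c},\qquad S(m,N)=\sum_{n=m}^{N-1}\alpha_n\Big(Z_n-\frac\kappa4\Big).$$
Put $\varepsilon_m=\sum_{n\ge m}v_n+M(\Lambda B+\kappa/4)\sup_{n\ge m}\alpha_n$, so that $\varepsilon_m\to0$. We claim that, for $n_0\le m\le N$,
$$\log\frac{R_N}\rho\le\varepsilon_m+\max\Big\{\log\frac{R_m}\rho+S(m,N),\ \max_{m\le l\le N}S(l,N)\Big\}.\tag{3.7}$$

If $r_N<\rho$, this holds because $S(N,N)=0$. Otherwise, let $l$ be the last index in $[m,N]$ with $r_l<\rho$, and let $l=m$ if there is none. Thus $r_n\ge\rho$ for $l<n\le N$. Move from $l$ to $N$, applying the following rule at the current index $n<N$.

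1. If $G_n$ fails, move to $n+1$. By (3.3), the increment of $\log R$ is at most $S(n,n+1)$.
2. If $G_n$ occurs, $r_n\ge\rho$ and $n+M\le N$, move to $n+M$. By (3.4) and $Z_j\ge0$, the increment is at most $S(n,n+M)+v_n$.
3. Otherwise move to $n+1$. Here $\Phi_n\le B$, so the increment is at most $S(n,n+1)+(\Lambda B+\kappa/4)\alpha_n$.

The third move occurs only when $n=l$ or $n>N-M$, hence at most $M$ times. Summing gives $\log R_N\le\log R_l+S(l,N)+\varepsilon_m$. Since $l=m$ or $R_l=\rho$, we obtain (3.7).

**Step 3. Good indices are likely.** Let $\varepsilon>0$. By Lemma 2.2 and stationarity, (G2) and (G3) hold with probability tending to $1$ as $M\to\infty$, uniformly in $n$. For fixed $M$, the same is true of (G1) as $B\to\infty$.

Under (A3), let $G_n$ be the event that (G1)–(G3) hold and the inequality in (A3) holds for the samples in $J_n$. Then $1_{G_n}$ is a fixed function of $(\xi_n,\dots,\xi_{n+M-1})$. Choosing first $M$ and then $B$, we obtain $\mathbb P(G_n^c)\le\varepsilon$.

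For independent samples, let $G_n$ be the event that $n$ is good, and put $\mathcal F_n=\sigma(\xi_0,\dots,\xi_{n-1})$. For fixed $x\in K\setminus\{x^*\}$, the variables
$$Y_j=\langle A_jx-A_jx^*,x-x^*\rangle/\|x-x^*\|^2$$
are independent and identically distributed, with $\mathbb EY_j\ge k=2\kappa$ and $|Y_j|\le\Phi_j$. Splitting $Y_j$ according to whether $\Phi_j\le t$, we get
$$\mathbb E\Big|\frac1M\sum_{j\in J_n}Y_j-\mathbb EY_0\Big|\le\frac t{\sqrt M}+2\,\mathbb E[\Phi_01_{\{\Phi_0>t\}}].$$
The right side is independent of $x$, and it tends to $0$ for $t=M^{1/4}$. The iterate $x_n$ is $\mathcal F_n$-measurable, and the samples in $J_n$ are independent of $\mathcal F_n$. By Markov's inequality, we can therefore choose $M$ and $B$ so that
$$G_n\in\mathcal F_{n+M},\qquad\mathbb P(G_n^c\mid\mathcal F_n)\le\varepsilon\quad\text{for all }n.\tag{3.8}$$

The $\Psi_n$ are identically distributed and integrable, and they do not depend on $M$ or $B$. So, in both settings, $\sup_n\mathbb EZ_n$ can be made arbitrarily small.

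**Step 4. Proof of (a).** Given $\varepsilon>0$, choose $\tau>0$ with $\mathbb P(\log(R_n/\rho)>\kappa\tau/4)\le\varepsilon$ for all $n$. Then choose $M$ and $B$ with $\sup_n\mathbb EZ_n\le\varepsilon/(\tau+1)$.

For large $N$, let $m$ be the largest index with $\sum_{n=m}^{N-1}\alpha_n\ge\tau$. This sum is at most $\tau+1$, and $m\to\infty$ as $N\to\infty$. Outside an event of probability at most $\varepsilon$, (3.7) gives
$$\log(R_N/\rho)\le\varepsilon_m+\sum_{n=m}^{N-1}\alpha_nZ_n.$$
The last sum has mean at most $\varepsilon$. Hence $\limsup_N\mathbb P(r_N>e^2\rho)\le2\varepsilon$. Since $\rho$ and $\varepsilon$ are arbitrary, $r_n\to0$ in probability.

It remains to check boundedness in the listed cases. It is clear for bounded $K$. For a deterministic objective, $I-\alpha_nA$ is $(1-k\alpha_n/2)$-Lipschitz for large $n$. Then
$$r_{n+1}\le(1-k\alpha_n/2)r_n+\alpha_n\|Ax^*\|\le\max\{r_n,\,2\|Ax^*\|/k\}.$$
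Together with (3.3), this bounds $\{r_n\}$ by a nonrandom constant, so all moments tend to $0$.

For independent samples with $\Phi\in L^2$, replace $y_n$ by $x_n$ in the inner product in (3.2). The resulting error is at most
$$4\alpha_n\Phi_n(1+r_n)d_n\le cd_n^2+4c^{-1}\alpha_n^2\Phi_n^2(1+r_n)^2.$$
Taking expectations and using $2\langle Ax_n,x_n-x^*\rangle\ge kr_n^2-\|Ax^*\|^2/k$, we get
$$\mathbb Er_{n+1}^2\le(1-k\alpha_n+C\alpha_n^2)\,\mathbb Er_n^2+C\alpha_n.$$
Thus $\sup_n\mathbb Er_n^2<\infty$.

**Step 5. Proof of (b) and (c).** We first show that $r_n\to0$ almost surely if, for each $\rho>0$, the events $G_n$ can be chosen so that
$$\limsup_{n\to\infty}W_n(Z)<\min\{1,\kappa/8\}\quad\text{almost surely}.\tag{3.9}$$
By (2.1), $\alpha_nZ_n=W_{n+1}(Z)-W_n(Z)+\alpha_nW_n(Z)$, and $W_n(Z)\ge0$. On almost every path, for all sufficiently large $m$, it follows that
$$S(l,N)\le1-\frac\kappa8\sum_{n=l}^{N-1}\alpha_n,\qquad m\le l\le N.$$
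Let $N\to\infty$ and then $m\to\infty$ in (3.7). We obtain $\limsup r_N\le e\rho$. Taking $\rho=1,\frac12,\frac13,\dots$ proves the assertion.

Under the hypotheses of (b), $Z_n$ is a fixed function of $(\xi_n,\dots,\xi_{n+M-1})$ and $Z_0\in L^p$. So $W_n(Z)\to\mathbb EZ_0$ almost surely. Step 3 now gives (3.9), which proves (b).

For (c), let $f$ violate (L$_p$). Take $H=K=\mathbb R$, $x_0=0$, $\eta=1$, and let all the mappings be the identity. For a block $\zeta\in\Xi^M$, put $g_\zeta(x)=x^2/2-f(\zeta)x$. Then (A1)–(A3) hold with $\Phi=1+|f|$, while $x_n=W_n(f)$ and $x^*=\mathbb Ef_0$. □

We can now identify the admissible step sizes. In the next statement, a *problem* includes the space, the process, data satisfying (A1) and (A2), the number $\eta$, and parameters satisfying (ii).

**Theorem 3.2.** *Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing and satisfy (i). Algorithm 3.1 converges to $x^*$ in norm, almost surely,*

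*(a) for every problem satisfying (A3) if and only if $\sup n\alpha_n<\infty$;*

*(b) for every problem with independent samples and $\Phi\in L^p$, where $1\le p<\infty$ is given, if and only if $\sup n^{1/p}\alpha_n<\infty$;*

*(c) for every problem with independent samples and bounded $\Phi$ if and only if $\alpha_n\log n\to0$.*

*The conditions in (a) and (c) are already necessary for a deterministic quadratic objective and two projections on $\mathbb R$.*

*Proof. Sufficiency.* Monotonicity gives (iii). In (a), Lemmas 2.2 and 2.4(a) give (L$_1$), so Theorem 3.1(b) applies.

In (b) and (c) we have $\alpha_n\log n\to0$. Use the events in (3.8). Lemma 2.4(b), applied to $1_{G_n^c}-\mathbb P(G_n^c|\mathcal F_n)$, shows that the weighted averages of $1_{G_n^c}$ have upper limit at most $\varepsilon$, almost surely. For $t>0$ we have $Z_n\le(\Psi_n-t)_++t1_{G_n^c}$. Hence
$$\limsup W_n(Z)\le\mathbb E(\Psi_0-t)_++t\varepsilon\quad\text{almost surely}.$$
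In (b) this uses Lemma 2.4(c). In (c) we take $t\ge\sup\Psi_0$, so that $(\Psi_n-t)_+=0$. Choosing first $t$ large and then $\varepsilon$ small gives (3.9).

*Necessity in (a) and (c).* Take $H=K=\mathbb R$, $g(x)=(x-1)^2/2$, $x_0=0$, $\eta=1$, $\theta_n=\beta_n=1/2$ and $T_{2,\xi}=I$. For a set $E$ with $\mu(E)<1$, let $T_{1,\xi}=I$ on $E$ and $T_{1,\xi}=0$ off $E$. Then $\Gamma=\{0\}$ and $0\le x_n\le1$. If $\xi_n\in E$ for $l\le n<N$, then
$$x_N\ge1-\exp\Big(-\sum_{n=l}^{N-1}\alpha_n\Big).\tag{3.10}$$

Suppose that $\sup n\alpha_n=\infty$. Choose increasing $n_j$, $j\ge1$, with $n_j\alpha_{n_j}\ge2^{j+5}$. Put $L_j=\lceil1/\alpha_{n_j}\rceil\le2^{-j-4}n_j$, and let $h_j$ be the power of $2$ in $(n_j/8,n_j/4]$. Let $\Xi$ be the group of $2$-adic integers with Haar measure $\mu$, and let $\xi_n=\xi_0+n$, where $\xi_0$ has law $\mu$. This process is stationary and ergodic. The set
$$E=\bigcup_{j\ge1}\{u:\ (u\bmod h_j)<L_j\}$$
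has measure at most $\sum_jL_j/h_j\le1/2$. On every path, the interval $[n_j/2,n_j]$ contains $L_j$ consecutive indices with $\xi_n\in E$. Their step sizes sum to at least $1$. By (3.10), $\limsup x_n\ge1-1/e$ on every path.

Suppose next that $\alpha_n\ge a/\log n$ for some $a>0$ and infinitely many $n$. Take independent samples with $\mu(E)=1/2$. The interval $[n/2,n]$ contains at least a constant times $n/\log n$ disjoint blocks of length $\lceil\frac12\log_2n\rceil$. Each block has all its samples in $E$ with probability at least $1/(2\sqrt n)$. So the probability that no block does is summable in $n$. Almost surely, such a block exists for all large $n$. Then (3.10) gives $\limsup x_n\ge1-e^{-a/2}$.

*Necessity in (b).* Suppose that $\sup n^{1/p}\alpha_n=\infty$. Choose increasing $n_j$ with distinct values $\alpha_{n_j}$ and with $n_j\alpha_{n_j}^p\ge2^j$ for $j\ge1$. Let the $\xi_n$ be independent, equal to $1/\alpha_{n_j}$ with probability $1/n_j$, and equal to $0$ otherwise. Then $\mathbb E\xi_0^p\le1$, while monotonicity gives
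$$\sum_n\mathbb P(\alpha_n\xi_n\ge1)\ge\sum_jn_j\cdot\frac1{n_j}=\infty.$$
Take identity mappings on $\mathbb R$, $\eta=1$ and $g_\xi(x)=x^2/2-\xi x$. By the second Borel–Cantelli lemma, almost surely $x_{n+1}-(1-\alpha_n)x_n=\alpha_n\xi_n\ge1$ infinitely often. So $\{x_n\}$ does not converge. □

For dependent samples, strong convexity of the mean objective cannot replace (A3).

**Example 3.1.** Let $\{\alpha_n\}$ satisfy (i), and use the $2$-adic process above. For $j\ge1$, choose a power of two $N_j$ with $\prod_{n<N_j}(1+\alpha_n)\ge2^j$. Put $h_j=2^{j+3}N_j$ and
$$E=\bigcup_{j\ge1}\{u:\ (u\bmod h_j)<2N_j\},\qquad a=1-2\cdot1_E.$$
Then $\mu(E)\le1/4$, so $\int a\,d\mu\ge1/2$. On $H=K=L^2(\mu)$, take identity mappings, $\eta=1$, $x_0\equiv1$ and
$$g_\xi(x)=\frac12\int a(\xi+u)x(u)^2\,d\mu(u).$$
Conditions (A1) and (A2) hold with $\Phi=1$ and $k=1/2$. However, $x_{N_j}(u)\ge2^j$ whenever $((\xi_0+u)\bmod h_j)<N_j$, and these $u$ form a set of measure $2^{-j-3}$. Thus $\|x_{N_j}\|^2\ge2^{j-3}$ on every path.

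We close with two applications. For nonexpansive mappings, demiclosedness need not be assumed.

**Theorem 3.3.** *Let all $T_{i,\xi}:K\to K$ be nonexpansive, with $\Gamma\ne\emptyset$. Let the objective be deterministic and strongly convex, with a Lipschitz gradient. If (i) and (ii) hold with $\lambda=0$, then the iterates (3.1) converge to $x^*$ in mean square. They converge almost surely if, in addition, $\{\alpha_n\}$ is nonincreasing and $\alpha_n=O(1/n)$.*

*Proof.* After changing the mappings on a null set of $\xi$, we may assume that each has a fixed point. Each is then $0$-demicontractive, and $I-T_{i,\xi}$ is demiclosed at the origin by Browder's principle [5]. Apply Theorems 3.1(a) and 3.2(a). □

This covers Example 1.1. The second application concerns quadratic objectives.

**Theorem 3.4.** *Assume (A1) and (ii), and let $\alpha_n=1/(n+2)$. Let $g_\xi(x)=\frac12\langle U_\xi x,x\rangle-\langle b_\xi,x\rangle$, where $U_\xi$ is bounded and self-adjoint. Suppose that $U_\xi$ is Bochner integrable in operator norm, $b_\xi$ is Bochner integrable, and $\int U_\xi\,d\mu\ge kI$ for some $k>0$. Then the iterates (3.1) converge in norm, almost surely, to the solution of (1.1).*

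*Proof.* Condition (A2) holds with $\Phi(\xi)=(1+\|x_0\|)\|U_\xi\|+\|b_\xi\|$. Lemma 2.2, applied in operator norm, gives (A3) with $\kappa=k/2$. Apply Theorem 3.2(a). □

Two remarks describe the scope of these results.

(1) Separability is used only for measurability and in Lemma 3.2. If $\Xi$ is a single point, measurability is not an issue. It is then enough to prove Lemma 3.2 with $x,z,w$ restricted to the closed span of all $x_n$ and $z_n$, which is separable, and the same proof applies. Conditions (A3), (iii) and (L$_\infty$) are automatic in this case. Hence Theorem 3.1(b) contains [18, Theorem 3.1] in every Hilbert space, without the restriction $\eta<2k/L^2$.

(2) We give no rate of convergence. The results of [17, 20], which assume regularity of the constraints, also cover objectives that are nonsmooth or merely convex. Such objectives are not treated here.
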